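\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{ass}[teo]{Assumption}
\newtheorem{obs}[teo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbG}{\mathbb G}
\newcommand{\bbL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
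\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathscr D}
\newcommand{\hu}{\hat u}
\newcommand{\hX}{\hat X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Maximum principles for stochastic Volterra equations\\ with singular and discontinuous time-change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent With a view to populations exposed to intermittent noise, we study the control of Volterra equations driven by a L\'evy noise with an independent time-change, which may have a singular part and jumps. Kernels may be singular and information may be partial. For $C^1$ coefficients whose Lipschitz kernel has integrable resolvents with respect to the clock, and rewards of quadratic growth, we solve the adjoint equation and prove a sufficient maximum principle under Arrow's concavity condition. Under additional $C^2$ and fourth moment assumptions we prove a global necessary principle, for an arbitrary control set and with the control in all coefficients. For Brownian motion run by an inverse $\alpha$-stable subordinator and the noise kernel $(t-s)^{-\beta}$, our kernel conditions hold if and only if $2\beta<\alpha$. Outside this range the Volterra integral of the noise diverges at almost every time charged by the time-change.
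\end{abstract}

\section{Introduction}

A harvested population with memory in its growth can be described by
\begin{equation}\label{fish}
X(t)=X_0+\int_0^t\big(r(t,s)-Ku(s)\big)X(s)\,ds+\int_0^t\sigma(s)X(s)\,dB_s ,
\end{equation}
where $u$ is the harvesting effort and $B_t=W_{\Lambda_t}$ is a time-changed Brownian motion. Starting from this model, Di Nunno and Giordano \cite{DG} gave a sufficient and a local necessary maximum principle for Volterra equations with time-changed L\'evy noise. Their time-change has a rate, $d\Lambda_t=\lambda_tdt$, their coefficients are smooth in $t$, and their control set is convex. The first of these requirements rules out standard models of intermittency. Inverse stable subordinators grow only on a Lebesgue null set, while gamma and inverse Gaussian subordinators grow only by jumps.

Here we remove the three requirements. We replace $dt$ by a random measure $A$, the \emph{clock}, with respect to which the time-changes have densities. We consider the dynamics
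\begin{equation}\label{state}
X^u(t)=X_0(t)+\int_{(0,t)}b(t,s,X^u(s),u(s))A(ds)+\int_{(0,t)}\int_\R\kappa(t,s,z,X^u(s),u(s))\mu(dsdz)
\end{equation}
in $\R^d$, where $\mu$ is the time-changed L\'evy noise. The aim is to maximize
\begin{equation}\label{J}
J(u)=\E\int_{(0,T]}F(t,X^u(t),u(t))A(dt)
\end{equation}
over the controls that use a given flow of information. The clock is independent of the underlying L\'evy noise, and no regularity is imposed on its paths. It is tied to the coefficients by the integrability conditions (K1) and (K2) of Definition \ref{defK}. Our results are the following.
\begin{enumerate}
\item For $C^1$ coefficients, rewards of quadratic growth, and under (K1), the state and adjoint equations are well posed, and Arrow's concavity condition makes the maximum condition sufficient (Theorem \ref{suff}). If the control set is convex and the data are also $C^1$ in the control, the local necessary principle holds (Theorem \ref{local}). Condition (K1) is already forced by square integrability of the solutions of linear equations (Remark \ref{necK}).
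\item For $C^2$ coefficients, under (K2) and fourth moment bounds, optimal controls satisfy a global maximum principle (Theorem \ref{global}). The control set is arbitrary, and the control may enter the drift, the Gaussian and the jump coefficients. A jump of the time-change invalidates the quadratic form of Peng's condition, even for conditionally Gaussian noise (Remark \ref{counter}).
\item For the inverse of a strictly increasing subordinator with renewal measure $U$, conditionally Gaussian noise and a nonincreasing noise kernel $\sqrt f$, both (K1) and (K2) are equivalent to $\int_0^Tf\,dU<\infty$. If this integral diverges, the Volterra integral of the noise has infinite conditional variance at almost all the times charged by the time-change (Proposition \ref{clocks}).
\end{enumerate}

Maximum principles for time-changed equations without memory are due to Di Nunno and Sjursen \cite{DS} when the time-change has a rate. For inverse subordinators, Nane and Ni \cite{NN} give sufficient conditions, and Zhang and Chen \cite{ZC} prove local and global principles when the subordinator has positive drift. The recent preprint \cite{Sub} treats multi-dimensional sub-diffusions with general subordinators. For Volterra equations driven by ordinary Brownian motion, the local principle is due to Yong \cite{Yong}. Peng's global principle \cite{Peng} was extended to regular kernels in \cite{Wang,WY}, and by Hamaguchi \cite{Ham} to singular kernels with a Laplace representation, through an expansion valid for drift kernels in $L^{3/2}$ and noise kernels in $L^6$. Ma, Meng and Tang \cite{MMT} showed, for jump diffusions of finite intensity, that controlled jumps produce an exact Taylor remainder in place of a quadratic term. The Poisson part of our correction is the Volterra counterpart of theirs.

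As in \cite{DS,DG}, we work in the filtration that contains the whole clock at time zero, regard the controller as partially informed, and use the non-anticipating derivative of \cite{DN,DE}; see also \cite{Sj}. Our Hamiltonian integrates over future times, as in \cite{Yong,AO}. Differences of rewards are expressed exactly through the Hamiltonian, as Mou and Yong \cite{MY} do for diffusions. The usual limit of one spike variation divided by its length does not detect the singular part of a clock. We therefore add up the effects of the spikes on all the intervals of a partition, estimate them together in $\ell^2$, and identify the limit as one does for realized variations \cite{Jac}.

Section 2 deals with the clock and the stochastic integrals. Sections 3 and 4 contain the sufficient and the necessary principles. In Section 5 we solve a harvesting problem for \eqref{fish}.

\section{The clock, the noise and the non-anticipating derivative}

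Let $(\Omega,\F,P)$ be complete and let $\F^\Lambda\subset\F$ be a $\sigma$-field. Functions of several variables are always jointly measurable. We call them \emph{clock-measurable} if $\F$ can be replaced by $\F^\Lambda$. A \emph{clock} is an $\F^\Lambda$-measurable random measure $A$ on $(0,T]$ with finite expected mass. We write $A_t=A((0,t])$ and $\Delta A_t=A(\{t\})$. The time-changes are
\[
\Lambda^i_t=\int_{(0,t]}\lambda^i_sA(ds),\qquad i=B,H,
\]
with $\lambda^i\ge0$ clock-measurable and $\E\Lambda^i_T<\infty$. Any two integrable, nondecreasing, right-continuous processes starting at zero have this form, with $A=dt+d\Lambda^B+d\Lambda^H+\delta_T$. Integrals in $dt$ are recovered through the factor $\lambda^0=dt/dA$, and the atom at $T$ carries a terminal reward.

Let $W$ be a Brownian motion and $\Pi$ a Poisson random measure on $\R_+\times\R_0$ with intensity $dq\,\nu(dz)$, where $\R_0=\R\setminus\{0\}$ and $\nu$ is $\sigma$-finite. We assume that $W$, $\Pi$ and $\F^\Lambda$ are independent. Set
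\[
B_t=W_{\Lambda^B_t},\quad H((0,t]\times\cdot)=\Pi((0,\Lambda_t^H]\times\cdot),\quad \nu_t=\lambda^B_t\delta_0+\lambda^H_t\nu,\quad \Lambda(dtdz)=\nu_t(dz)A(dt).
\]
The noise $\mu$ equals $dB$ on $\{z=0\}$ and $H-\Lambda$ on $\{z\ne0\}$. Let $\bbF$ be generated by the past of $\mu,A,\Lambda^B,\Lambda^H$, and $\bbG=(\cG_t)$ by $\F^\Lambda$ and the past of $\mu$, both with the usual augmentation. Then $\mu$ is a $\bbG$-martingale random field with variance measure $\Lambda$. Predictability and stopping times refer to $\bbG$, and $\cP$ is the predictable $\sigma$-field. We identify processes that agree almost everywhere for the finite measure
\[
M(d\omega,dt)=P(d\omega)A(\omega,dt).
\]
Conditional expectations under $M$ are written $\E_M$.

The times $\tau(q)=\inf\{t:A_t\ge q\}$, $q>0$, are $\cG_0$-measurable. With the convention that processes vanish at time $\infty$, we have $\int f\,dM=\int_0^\infty\E f(\tau(q))\,dq$. For predictable $h$ with values in a separable Hilbert space,
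\begin{align}
\E\Big|\iint h\,d\mu\Big|^2&=\E\iint|h|^2d\Lambda,\label{iso}\\
\E\Big|\iint h\,d\mu\Big|^4&\le c_4\,\E\Big[\Big(\iint|h|^2d\Lambda\Big)^2+\iint_{z\ne0}|h|^4d\Lambda\Big],\label{bdg}
\end{align}
with a universal constant $c_4$. Indeed, $\iint h\,d\mu$ is the integral of $h(\tau(q),z)$ against the noise built from $W,\Pi$ and the continuous time-changes $\int_0^q\lambda^i_{\tau(q')}dq'$. For that noise, \eqref{iso} is It\^o's isometry. Inequality \eqref{bdg} follows from the Burkholder--Davis--Gundy inequality and the isometry applied to the jump part of the bracket.

\medskip
We next describe the interaction between clock and memory. For a clock-measurable kernel $k(t,s)\ge0$, $s<t$, put
\[
\cK f(t)=\int_{(0,t)}k(t,s)f(s)A(ds),\qquad \cK^*f(s)=\int_{(s,T]}k(t,s)f(t)A(dt).
\]

\begin{defin}\label{defK}
A \emph{weight} is a clock-measurable process $w\ge1$ with $\int w\,dM<\infty$. The kernel $k$ satisfies (K1) if for every $\theta>0$ there is a weight for which $\cK$ has norm at most $\theta$ on $L^1(wM)$. It satisfies (K2) if the weight can be chosen so that this bound holds on both $L^1(wM)$ and $L^2(wM)$.
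\end{defin}

Both conditions pass from $k$ to any kernel bounded by a multiple of $k$.

\begin{lema}\label{lemK}
\emph{(a)} Condition \emph{(K1)} holds if and only if $\sum_nc^n\int\cK^n1\,dM<\infty$ for all $c>0$.

\emph{(b)} If \emph{(K1)} holds and $\cK1$ is bounded, then \emph{(K2)} holds.

\emph{(c)} If $k(t,s)$ is nonincreasing in $t$ and $k+k^2\Delta A_s$ satisfies \emph{(K1)}, then $k$ satisfies \emph{(K2)}. In particular, the two conditions coincide for such monotone kernels when $A$ has no atoms in $(0,T)$.
\end{lema}

\begin{proof}
(a) Under (K1), $\int\cK^n1\,dM\le\theta^n\int w\,dM$. Conversely, $w=\sum_n\theta^{-n}(\cK^*)^n1$ is a weight with $\cK^*w\le\theta w$, and Fubini's theorem gives the bound on $L^1(wM)$.

(b) Use $(\cK f)^2\le\cK1\cdot\cK(f^2)$.

(c) Let $f\ge0$. Order the two variables of integration and use $k(t,s')\le k(s,s')$ for $s'<s<t$. This gives
\[
(\cK f)^2(t)\le2\,\cK(f\,\cK f)(t)+\int_{(0,t)}k(t,s)^2\Delta A_s\,f(s)^2A(ds).
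\]
Take a weight for $k+k^2\Delta A_s$ and $\theta\le1$. In the norm of $L^2(wM)$ we get $\|\cK f\|^2\le2\theta\|f\|\|\cK f\|+\theta\|f\|^2$. Hence $\|\cK f\|\le3\sqrt\theta\|f\|$ whenever $\|\cK f\|$ is finite. This is the case for $k\wedge n$ and $(f\wedge n)\one_{\{A_T\le n\}}$, and monotone convergence concludes.
\end{proof}

For a finite measure $V$ on $(0,\infty)$ and any $\eta>0$, we have $V^{*n}[0,T]\le e^{\eta T}(\int e^{-\eta x}V(dx))^n$. Therefore
\begin{equation}\label{conv}
\sum_nc^nV^{*n}[0,T]<\infty\qquad\text{for all }c>0.
\end{equation}
In particular, for $A=dt+\delta_T$ every integrable convolution kernel satisfies (K2). The next result covers the clocks that motivate this work.

\begin{prop}\label{clocks}
Let $f_0,f:(0,T]\to[0,\infty)$ be nonincreasing, with $f_0\in L^1(dt)$.

\emph{(a)} If $A$ has no atoms in $(0,T)$ and $\E e^{cA_T}<\infty$ for all $c$, every bounded kernel satisfies \emph{(K2)}.

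\emph{(b)} If $A=dt+dS+\delta_T$ for a subordinator $S$ of finite variance and $f\in L^2(dt)$, then $f(t-s)$ satisfies \emph{(K2)}.

\emph{(c)} Let $L$ be the inverse of a strictly increasing subordinator $S$, and let $U[0,t]=\E L_t$. Take $A=dt+dL+\delta_T$, $\lambda=dL/dA$ and
\[
k(t,s)=f_0(t-s)\lambda^0_s+f(t-s)\lambda_s .
\]
Then \emph{(K1)} and \emph{(K2)} are both equivalent to $\int_0^Tf\,dU<\infty$. If this integral diverges, then almost surely $\int_{(0,t)}f(t-s)dL_s=\infty$ for $dL$-almost every $t$.
\end{prop}

\begin{proof}
By Lemma \ref{lemK}, (K2) follows in each case from convergence of the series for $k+k^2\Delta A_s$.

(a) We may take $k$ equal to a constant $C$. Then $\cK^n1\le(CA_T)^n/n!$.

(b) The iterates of $1$ under the kernel $f+f^2\Delta A_s$ are predictable in the filtration of $S$. In that filtration $t+S_t$ and $\sum_{s\le t}(\Delta S_s)^2$ have compensators $c_1t$ and $c_2t$. So the $n$-th iterate has mean $V^{*n}[0,t]$ at time $t$, with $V(dx)=(c_1f+c_2f^2)dx$. Its $M$-integral is at most $(c_1T+1)V^{*n}[0,T]$, and \eqref{conv} applies.

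(c) Extend $f_0,f$ by zero, and suppose $\int f\,dU<\infty$. The measure $U$ has no atoms, and the strong Markov property gives $U(I)\le U[0,|I|]$ for every interval $I$. As $f$ is monotone,
\[
\int f(x-y)U(dx)\le\int f\,dU,\qquad\int f(y-x)U(dx)\le\int f\,dU\qquad(y\ge0).
\]
Fix $c>0$. The restriction $\varrho$ of $\sum_nc^n(f_0dx)^{*n}$ to $[0,T]$ is finite by \eqref{conv}. Put $g=\varrho*f$. Then $V=g\,dU$ is finite and $g*U$ is bounded. Grouping the terms of the resolvent series by the number of $dL$-integrations, we obtain
\[
\sum_nc^n\cK^n1\le\varrho[0,T]\sum_jc^jI_j,\qquad I_0=1,\quad I_j(t)=\int_{(0,t)}g(t-s)I_{j-1}(s)dL_s .
\]
Substitute $s=S_q$ in each integral and use the independence of the increments of $S$. For $j\ge1$ and $t\le T$ this yields
\[
\E I_j(t)=g*U*V^{*(j-1)}(t)\le CV^{*(j-1)}[0,T],\qquad \E\int_0^TI_j\,dL\le U[0,T]\,V^{*j}[0,T].
\]
Now \eqref{conv} gives the required convergence.

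Suppose instead that $\int f\,dU=\infty$, and let $\eta_N=\int_0^\infty(f\wedge N)(S_q)dq$. Then $\E\eta_N\to\infty$. The Markov property and monotonicity give $\E\eta_N^2\le2(\E\eta_N)^2$. By the Paley--Zygmund inequality, $\int_0^\infty f(S_q)dq=\infty$ with probability at least $1/8$. The divergence can only occur at $q=0$, so it has probability one by Blumenthal's law. By time reversal, $\int_0^qf(S_q-S_{q'})dq'=\infty$ almost surely for each $q>0$. Fubini's theorem gives the last assertion, which also shows that (K1) fails.
\end{proof}

In (c), $f_0$ corresponds to the kernel of a drift in $dt$, and $f$ to the square of the kernel of the Gaussian integral. If $S$ is $\alpha$-stable, then $U(dx)=cx^{\alpha-1}dx$. The noise kernel $(t-s)^{-\beta}$ is therefore allowed exactly when $2\beta<\alpha$.

\medskip
From now on $k$ satisfies (K1). We fix $\theta$ so small that
\[
2\sqrt\theta\le\tfrac12,\qquad\sqrt\theta+\big(c_4(\theta^2+\theta)\big)^{1/4}\le\tfrac12,
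\]
and a corresponding weight $w$, taken from (K2) whenever (K2) is assumed. Let $\bbL^p$ be the space of predictable processes in $L^p(wM)$, with norm $\|\cdot\|_p$. Values may lie in any separable Hilbert space. The dual of $\bbL^2$ under $\langle Y,\xi\rangle=\int Y\cdot\xi\,dM$ is the space $\bbL^*$ of predictable processes in $L^2(w^{-1}M)$. We write $\|\cdot\|_*$ for the norm of $L^2(w^{-1}M)$.

Since $A$ may live on a random null set, it is not enough to define Volterra integrals at each fixed time. A \emph{pair} consists of fields $a(t,s)$ and $h(t,s,z)$ that are Borel in $(t,z)$, predictable in $(s,\omega)$, and zero for $s\ge t$. Put
\[
\tn{a,h}^2=\int w(t)\Big[\Big(\int|a(t,s)|A(ds)\Big)^2+\iint|h(t,s,z)|^2\Lambda(dsdz)\Big]M(d\omega,dt).
\]
Let $\pi_n$ be the partition of $(0,T]$ into $2^n$ equal intervals, open on the left. Let $D_n$ be the set of $(t,s)$ with $s<t$ in the same interval of $\pi_n$. Note that $D_n\downarrow\emptyset$.

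A pair is \emph{elementary} if it is a finite sum $\sum_i\varphi_i(t)\,(a_i(s),h_i(s,z))$ of the following kind. Each $\varphi_i$ is bounded, deterministic, and zero up to a dyadic time $t_i$. The fields $a_i,h_i$ are real, bounded and predictable. They vanish for $s>t_i$, for $z$ outside the union of $\{0\}$ and a set of finite $\nu$-measure, and outside an event $\{A_T+\Lambda_T^B+\Lambda_T^H\le N\}$.

Elementary pairs are dense for $\tn{\cdot}$. To see this, remove $D_n$ and truncate, using dominated convergence. On the truncated pairs the norm is bounded by $L^2$ norms of finite measures on product $\sigma$-fields, for which finite sums of products are dense. For an elementary pair we set
\begin{equation}\label{Z}
\cI(a,h)(t)=\sum_i\varphi_i(t)Z^i_{t_i},\qquad Z^i_t=\int_{(0,t]}a_i\,dA+\int_{(0,t]}\int_\R h_i\,d\mu .
\end{equation}
Apply \eqref{iso} to $w(\tau(q))^{1/2}h(\tau(q),\cdot)$ and integrate in $q$. This gives $\|\cI(0,h)\|_2=\tn{0,h}$. Hence $\cI$ extends to all pairs of finite norm, with values in $\bbL^2$ and $\|\cI(a,h)\|_2\le\sqrt2\,\tn{a,h}$. For almost every $q$, its value at $t=\tau(q)$ is $\int a(t,s)A(ds)+\iint h(t,s,z)\mu(dsdz)$, where the last term is an ordinary It\^o integral. This is the meaning of the integrals in \eqref{state}.

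\begin{defin}
Fix a clock-measurable $\ell(t,s)\ge0$ with $\int_{(0,t)}\ell(t,s)A(ds)\le1$. A pair is \emph{$2$-dominated} by a process $g\ge0$ if
\[
|a(t,s)|^2\le\ell(t,s)k(t,s)g(s)^2,\qquad\int_\R|h(t,s,z)|^2\nu_s(dz)\le k(t,s)g(s)^2 .
\]
It is \emph{$4$-dominated} by $g$ if moreover $\int_{\R_0}|h(t,s,z)|^4\nu_s(dz)\le k(t,s)g(s)^4$.
\end{defin}

The two notions agree when $\lambda^H=0$. By Minkowski's inequality, dominating processes add under sums and integrals of pairs. For the same reason, a family of pairs dominated by $g_i$ is an $\ell^2$-valued pair dominated by $(\sum_ig_i^2)^{1/2}$, and likewise with $L^2(dq)$ in place of $\ell^2$.

\begin{lema}\label{basic}
Let $p=2$, or let $p=4$ and assume \emph{(K2)}. If $(a,h)$ is $p$-dominated by $g\in\bbL^p$, then $\tn{a,h}<\infty$ and $\|\cI(a,h)\|_p\le\frac12\|g\|_p$.
\end{lema}

\begin{proof}
Both $(\int|a|dA)^2$ and $\iint|h|^2d\Lambda$ are at most $\cK(g^2)$. This gives the bound $2\sqrt\theta\|g\|_2$ for $p=2$. For $p=4$ it gives $\|\cI(a,0)\|_4\le\sqrt\theta\|g\|_4$. Applying \eqref{bdg} to $w(\tau(q))^{1/4}h(\tau(q),\cdot)$ and integrating in $q$, we get
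\[
\|\cI(0,h)\|_4^4\le c_4\int w\big[(\cK (g^2))^2+\cK(g^4)\big]dM\le c_4(\theta^2+\theta)\|g\|_4^4.\qedhere
\]
\end{proof}

The non-anticipating derivative is the adjoint of the It\^o integral \cite{DN,DE}, and we need it at $M$-almost every time. Let $Y\in\bbL^*$. By the isometry and the Riesz theorem there is a unique field $\cD_{s,z}Y(t)$, with the measurability and support of $h$, such that
\begin{equation}\label{NA}
\langle Y,\cI(0,h)\rangle=\int\!\!\iint\cD_{s,z}Y(t)\cdot h(t,s,z)\,\Lambda(dsdz)\,dM,\qquad
\int w^{-1}\!\iint|\cD Y|^2d\Lambda\,dM\le\|Y\|_*^2 ,
\end{equation}
for all $h$ of finite norm.

\section{A sufficient maximum principle with general time-change}

The control set $\cU$ is a measurable space. The information of the controller is a $\sigma$-field $\cE\subset\cP$ containing the deterministic Borel subsets of $(0,T]$. The predictable $\sigma$-fields of $\bbF$ and $\bbG$ give the two problems of \cite{DG}. Delayed and deterministic controls are also covered.

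\begin{ass}\label{A1}
The kernel $k$ satisfies (K1), and $X_0\in\bbL^2$. The maps $b,\kappa,F$ are predictable in $(s,\omega)$ and $C^1$ in $x$. There are a predictable field $\gamma(s,v)\ge1$ and a constant $C$ such that, for all $x\in\R^d$ and $v\in\cU$:
\begin{enumerate}
\item the pair $(b,\kappa)$ at $(0,v)$ is $2$-dominated by $\gamma(\cdot,v)$;
\item the pair $(\partial_xb,\partial_x\kappa)$ at $(x,v)$ is $2$-dominated by $1$;
\item $|F(s,0,v)|\le\gamma(s,v)^2$ and $|\partial_xF(s,x,v)|\le C(\gamma(s,v)+|x|)$.
\end{enumerate}
\end{ass}

The set $\cA$ of \emph{admissible controls} consists of the $\cE$-measurable, $\cU$-valued processes $u$ with $\gamma(\cdot,u)\in\bbL^2$. For bounded $\gamma$ there is no integrability restriction. The Lipschitz and growth conditions on the dynamics in \cite{DG} correspond to $A=dt+\delta_T$ and constant $k$, $\ell$, $\gamma$. For $x\in\bbL^2$ and $u\in\cA$, let $\cV(x,u)$ be the image under $\cI$ of the pair $(b,\kappa)$ evaluated at $(x(s),u(s))$.

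\begin{teo}\label{exist}
Under Assumption \ref{A1}, equation \eqref{state} has a unique solution $X^u\in\bbL^2$ for each $u\in\cA$, and $J(u)$ is finite.
\end{teo}

\begin{proof}
By Lemma \ref{basic}, $x\mapsto X_0+\cV(x,u)$ maps $\bbL^2$ into itself with Lipschitz constant $1/2$. Moreover $|F(s,x,v)|\le C(\gamma(s,v)^2+|x|^2)$ and $w\ge1$.
\end{proof}

\begin{obs}\label{necK}
Condition (K1) cannot be weakened in a square integrable theory. Suppose $\lambda^B_s>0$ wherever $k(t,s)>0$. Take $X_0=1$, $b=0$ and $\kappa=x\sqrt{ck/\lambda^B_s}\,\one_{\{z=0\}}$. If there is a solution in $L^2(M)$ with square integrable It\^o integrands, its conditional second moment $m$ given $\F^\Lambda$ solves $m=1+c\cK m$. Hence $\sum_nc^n\int\cK^n1\,dM\le\int X^2dM$. Solvability for every $c>0$ thus implies (K1).
\end{obs}

For $Y\in\bbL^*$ we define the Hamiltonian
\begin{equation}\label{Ham}
\cH(s,x,v)=F(s,x,v)+\int_{(s,T]}\Big[Y(t)\cdot b(t,s,x,v)+\int_\R\cD_{s,z}Y(t)\cdot\kappa(t,s,z,x,v)\nu_s(dz)\Big]A(dt).
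\end{equation}
It need not be adapted. To see that it is well defined, put
\[
\Theta(s)=\int_{(s,T]}\Big(|Y(t)|\sqrt{\ell(t,s)}+\|\cD_{s,\cdot}Y(t)\|_{L^2(\nu_s)}\Big)\sqrt{k(t,s)}\,A(dt).
\]
For measurable $g\ge0$, Fubini's theorem, the Cauchy--Schwarz inequality and \eqref{NA} give
\[
\int\Theta g\,dM\le2\|Y\|_*\Big(\int w\,\cK(g^2)\,dM\Big)^{1/2}\le\|Y\|_*\|g\|_{L^2(wM)} .
\]
So $\|\Theta\|_*<\infty$. The integral in \eqref{Ham} is bounded by $\Theta(\gamma+|x|)$. It is $C^1$ in $x$, with gradient bounded by $\Theta$. Here we use that $x\mapsto\partial_x\kappa$, being pointwise continuous and bounded in $L^2(\nu_s)$, is weakly continuous in that space. We often omit the argument $s$.

Fix $\hu\in\cA$ and write $\hX=X^{\hu}$. The adjoint equation is the backward Volterra equation
\begin{equation}\label{adj}
Y=\E_M\big[\partial_x\cH(\hX,\hu)\,\big|\,\cP\big].
\end{equation}

\begin{lema}\label{ident}
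Under Assumption \ref{A1}, equation \eqref{adj} has a unique solution $Y\in\bbL^*$. With this $Y$, every $u\in\cA$ satisfies
\begin{equation}\label{incr}
J(u)-J(\hu)=\int\Big[\cH(X^u,u)-\cH(\hX,\hu)-\partial_x\cH(\hX,\hu)\cdot(X^u-\hX)\Big]dM .
\end{equation}
\end{lema}

\begin{proof}
Let $\cT\xi=\cI(\partial_xb\,\xi,\partial_x\kappa\,\xi)$, with the derivatives taken along $(\hX,\hu)$. By Lemma \ref{basic}, $\cT$ has norm at most $1/2$ on $\bbL^2$. Testing \eqref{adj} against $\xi\in\bbL^2$ and using \eqref{NA}, we see that it is equivalent to $Y=\partial_xF(\hX,\hu)+\cT^*Y$. This equation has exactly one solution in $\bbL^*$. Again by \eqref{NA},
\begin{equation}\label{lagr}
\int\cH(X^u,u)\,dM=J(u)+\langle Y,X^u-X_0\rangle .
\end{equation}
Subtract the same identity for $\hu$. By \eqref{adj}, $\langle Y,X^u-\hX\rangle=\int\partial_x\cH(\hX,\hu)\cdot(X^u-\hX)dM$, and \eqref{incr} follows.
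\end{proof}

From now on $\cH$ is formed with this $Y$. A \emph{conditional Hamiltonian} is a function $\cH^\cE(s,x,v)$, $\cE$-measurable in $(\omega,s)$, such that $\cH^\cE(x,u)=\E_M[\cH(x,u)|\cE]$ for all $\cE$-measurable $x\in\bbL^2$ and all $u\in\cA$. One always exists. The construction is immediate for a bounded function of $(\omega,s)$ times a bounded function of $(x,v)$. It extends to nonnegative functions by monotone classes, and then to $\cH=\cH^+-\cH^-$.

\begin{teo}[Sufficient maximum principle]\label{suff}
Let Assumption \ref{A1} hold and let $\hu\in\cA$. Suppose that one of the following conditions is satisfied.
\begin{enumerate}
\item[\emph{(a)}] All states $X^u$, $u\in\cA$, are $\cE$-measurable with values in an open convex set $O\subset\R^d$. For $M$-almost every $(\omega,s)$, the map $x\mapsto\sup_{v\in\cU}\cH^\cE(s,x,v)$ is concave on $O$, and at $x=\hX(s)$ the supremum is attained at $\hu(s)$.
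\item[\emph{(b)}] The map $x\mapsto\sup_{u\in\cA}\int\cH(x,u)dM$ is concave on $\bbL^2$, and for every $v\in\cA$
\begin{equation}\label{max}
\E_M\big[\cH(\hX,v)-\cH(\hX,\hu)\,\big|\,\cE\big]\le0\qquad M\text{-a.e.}
\end{equation}
\end{enumerate}
Then $\hu$ maximizes $J$ over $\cA$.
\end{teo}

\begin{proof}
We adapt Arrow's argument, see \cite{SS}. Let $u\in\cA$ and $\xi=X^u-\hX$. For $0<\eps<1$ we have $(1+\eps)\hX=(\hX-\eps\xi)+\eps X^u$.

In case (a), consider $E_\eps=\{\hX-\eps\xi\in O\}\in\cE$. On this set, concavity and the maximum condition give
\[
(1+\eps)\cH^\cE(\hX,\hu)\ge\cH^\cE(\hX-\eps\xi,\hu)+\eps\,\cH^\cE(X^u,u).
\]
After integration over $E_\eps$ the conditioning can be dropped, so that
\[
\int_{E_\eps}\big[\cH(X^u,u)-\cH(\hX,\hu)\big]dM\le\int_{E_\eps}\frac{\cH(\hX,\hu)-\cH(\hX-\eps\xi,\hu)}{\eps}\,dM .
\]
In case (b), concavity of the integrated supremum and \eqref{max} give the same inequality with $E_\eps=\Omega\times(0,T]$.

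As $\eps\downarrow0$, the sets $E_\eps$ increase to a set of full measure. The quotient converges to $\partial_x\cH(\hX,\hu)\cdot\xi$ and is bounded by the integrable process $(\Theta+C(\gamma(\cdot,\hu)+|\hX|+|\xi|))|\xi|$. Thus the right-hand side of \eqref{incr} is nonpositive.
\end{proof}

\begin{obs}
The states are always $\cP$-measurable. They are $\bbF$-predictable if $X_0,\kappa,u$ are $\bbF$-predictable and $b$ is also $\bbF$-optional. Indeed, for product integrands both integrals in \eqref{state} are Borel multiples of left-continuous $\bbF$-adapted processes. Predictability passes to general integrands by monotone classes, and then to the Picard iterates. So (a) covers both information flows of \cite{DG}. Case (b) requires no observation of the state. Its concavity assumption holds if $\cA$ is convex and $\cH^\cP$ is concave in $(x,v)$.
\end{obs}

\begin{obs}
The Hamiltonian of \cite{DG} contains an integral of $\partial_tb$ over the past, and it is not interchangeable with \eqref{Ham}. Take $X(t)=\int_0^t(u(s)+(t-s)X(s))ds$ and the reward $X(T)-\frac12\int_0^Tu^2ds$. Then $Y(T)=1$ and $Y(s)=\sinh(T-s)$ for $s<T$, so Theorem \ref{suff} gives the optimal control $\cosh(T-s)$. Differentiating the integral over the past as in \cite[Section 5]{DG} would lead to $\exp((T^2-s^2)/2)$.
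\end{obs}

\section{Necessary maximum principles with general time-change}

We begin with convex perturbations, which need no further integrability.

\begin{teo}[Local maximum principle]\label{local}
Let Assumption \ref{A1} hold. Suppose that $\cU\subset\R^m$ is convex, that $\gamma(s,v)\ge|v|$ is convex in $v$, and that $b,\kappa,F$ are $C^1$ in $(x,v)$, with $v$-derivatives obeying the same bounds as the $x$-derivatives. Then, for $\hu,v\in\cA$,
\[
\partial_\eps J(\hu+\eps(v-\hu))\big|_{\eps=0+}=\int\partial_v\cH(\hX,\hu)\cdot(v-\hu)\,dM .
\]
If $\hu$ is optimal, then $\E_M[\partial_v\cH(\hX,\hu)|\cE]\cdot(v-\hu)\le0$ $M$-a.e.
\end{teo}

\begin{proof}
Let $X^\eps$ be the state of $u^\eps=\hu+\eps(v-\hu)$. Lemma \ref{basic} gives $\|X^\eps-\hX\|_2\le\eps\|v-\hu\|_2$. The gradient of $\cH$ in $(x,v)$ is continuous and bounded by $C(\Theta+\gamma+|x|)$. By dominated convergence along subsequences, its average over the segment from $(\hX,\hu)$ to $(X^\eps,u^\eps)$ converges in $\|\cdot\|_*$ to its value at $(\hX,\hu)$. Dividing \eqref{incr} by $\eps$ gives the formula. For the last assertion, replace $v$ by $\hu$ outside an arbitrary set of $\cE$.
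\end{proof}

We now return to an arbitrary $\cU$ and fix $\hu,v\in\cA$.

\begin{ass}\label{A2}
Assumption \ref{A1} holds with (K2) in place of (K1) and with $4$-domination in place of $2$-domination. The maps $b,\kappa,F$ are $C^2$ in $x$, the pair $(\partial_x^2b,\partial_x^2\kappa)$ is $2$-dominated by $1$, and $\partial_x^2F$ is bounded. Finally $X_0,\gamma(\cdot,\hu),\gamma(\cdot,v)\in\bbL^4$.
\end{ass}

The contraction in Theorem \ref{exist} then acts on $\bbL^4$, so $\hX\in\bbL^4$. Moreover $\cH$ is $C^2$ in $x$, with $|\partial_x^2\cH|\le\Theta':=C+\Theta$ and $\|\Theta'\|_*<\infty$. Put
\begin{align*}
R(t,y)&=\cH(t,\hX+y,\hu)-\cH(t,\hX,\hu)-\partial_x\cH(t,\hX,\hu)\cdot y,\\
Q(t,y)&=\tfrac12\partial_x^2\cH(t,\hX,\hu)[y,y].
\end{align*}
Both vanish at $y=0$, and
\begin{equation}\label{Rlip}
|R(t,y)-R(t,y')|\vee|Q(t,y)-Q(t,y')|\le\Theta'(t)(|y|+|y'|)|y-y'| .
\end{equation}
For $\psi\in\bbL^2$, the \emph{exact response} $\cS\psi$ and the \emph{linear response} $\cL\psi$ are the solutions in $\bbL^2$ of
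\[
\cS\psi=\psi+\cV(\hX+\cS\psi,\hu)-\cV(\hX,\hu),\qquad\cL\psi=\psi+\cT\cL\psi .
\]
A family of processes is regarded as one process with values in $\ell^2$, or in $L^2(dq)$ if the index is continuous.

\begin{lema}\label{resp}
Let Assumption \ref{A2} hold.

\emph{(a)} For $p=2,4$, the maps $\cS$ and $\cL$, applied to each member of a countable family, are $2$-Lipschitz in $\bbL^p$ and vanish at $0$. The same holds for $\cL$ on $L^2(dq)$-valued processes.

\emph{(b)} Let $\psi$ vanish on $(0,\varsigma]$ for a stopping time $\varsigma$. Then $\cS(\one_G\psi)=\one_G\cS\psi$ for $G\in\cG_\varsigma$. Also $\cL(\zeta\psi)=\zeta\cL\psi$ for every $\cG_\varsigma$-measurable $\zeta$ with $\zeta\psi\in\bbL^2$.

\emph{(c)} For $\psi\in\bbL^4$ we have $\|\cS\psi-\cL\psi\|_2\le2\|\psi\|_4^2$.
\end{lema}

\begin{proof}
(a) By Lemma \ref{basic}, the fixed point equation for the whole family is a contraction with constant $1/2$.

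(b) The Picard iterates vanish on $(0,\varsigma]$, and $\one_G$ commutes with integrals over $(\varsigma,T]$. This proves the claim for indicators. For $\cL$ it extends by linearity and continuity.

(c) Let $\eta=\cL\psi$ and $e=\cV(\hX+\eta,\hu)-\cV(\hX,\hu)-\cT\eta$. By Taylor's formula, $e$ is the integral of a pair $2$-dominated by $|\eta|^2/2$. So $\|e\|_2\le\|\eta\|_4^2/4\le\|\psi\|_4^2$. Since $\eta=\cS(\psi-e)$, part (a) concludes.
\end{proof}

We next describe the effect of using $v$ at a single instant. Let
\begin{equation}\label{ah}
(a,h)=(b,\kappa)(\hX,v)-(b,\kappa)(\hX,\hu).
\end{equation}
This pair is $4$-dominated by $g=\gamma(\cdot,v)+\gamma(\cdot,\hu)+2|\hX|\in\bbL^4$. Choose stopping times $\varsigma_j$ with disjoint graphs, each of one of two kinds. Those of the first kind are $\F^\Lambda$-measurable and exhaust the atoms of $A$. Those of the second kind exhaust the points $(\varsigma_j,z_j)$ of $H$ at which $\Delta A=0$. The corresponding \emph{impulses} are, respectively,
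\[
\psi_j=\cI\big(\one_{\{s=\varsigma_j\}}(a,h)\big)\qquad\text{and}\qquad\psi_j(t)=h(t,\varsigma_j,z_j).
\]
We also introduce the Gaussian impulses and the impulses of the dyadic intervals,
\[
\chi_q(t)=\sqrt{\lambda^B_{\tau(q)}}\;h(t,\tau(q),0)\,\one_{\{\Delta A_{\tau(q)}=0\}},\qquad\psi_I=\cI\big(\one_I(s)(a,h)\big),\quad I\in\pi_n .
\]
These definitions make sense for any pair of finite norm and are linear in it. Uniformly in $n$,
\begin{align}
\|(\psi_I)\|_2+\|(\psi_j)\|_2+\|(\chi_q)\|_2&\le C\tn{a,h},\label{imp2}\\
\|(\psi_I)\|_4+\|(\psi_j)\|_4+\|(\chi_q)\|_4&\le C\|g\|_4\qquad\text{for the pair \eqref{ah}}.\label{imp4}
\end{align}
For intervals and atoms, note that the $\ell^2$-valued integrand has the same pointwise norm as $(a,h)$, and use the bounds for $\cI$. For the Gaussian impulses use $\int|\chi_q|^2dq\le\iint|h|^2d\Lambda$. For the Poisson points,
\[
\sum_j|\psi_j|^2=\iint|h|^2\one_{\{z\ne0,\ \Delta A=0\}}\,(d\Lambda+d\mu).
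\]
This gives \eqref{imp2} by compensation, and \eqref{imp4} by (K2) and \eqref{iso}.

For $E\in\cP$ define
\begin{equation}\label{Gamma}
\Gamma^v(E)=\int\Big[\int_0^\infty\one_E(\tau(q))\,Q(t,\cL\chi_q(t))\,dq+\sum_j\one_E(\varsigma_j)\,R(t,\cS\psi_j(t))\Big]M(d\omega,dt).
\end{equation}
By \eqref{Rlip}, \eqref{imp4} and Lemma \ref{resp}(a), the expression converges absolutely, so $\Gamma^v$ is a finite signed measure. Let $v_E$ equal $v$ on $E$ and $\hu$ elsewhere. Replacing $v$ by $v_E$ multiplies the impulses by $\one_E(\tau(q))$ and $\one_E(\varsigma_j)$. By Lemma \ref{resp}(b) it does the same to the responses. Hence
\begin{equation}\label{GammaE}
\Gamma^v(E)=\Gamma^{v_E}(\Omega\times(0,T]).
\end{equation}
If $M(E)=0$, the impulses of $v_E$ vanish by \eqref{imp2}. We can therefore define the predictable process
\[
\rho^v=\frac{d\Gamma^v}{dM}.
\]
It is local in $v$, in the sense that $\rho^{v_E}=\one_E\rho^v$.

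\begin{teo}[Global maximum principle]\label{global}
Let $\hu,v\in\cA$ satisfy Assumption \ref{A2}. Then
\begin{equation}\label{limit}
\lim_{n\to\infty}\sum_{I\in\pi_n}\big[J(v_I)-J(\hu)\big]=\int\big[\cH(\hX,v)-\cH(\hX,\hu)+\rho^v\big]dM .
\end{equation}
If $\hu$ is optimal, then
\begin{equation}\label{GMP}
\E_M\big[\cH(\hX,v)-\cH(\hX,\hu)+\rho^v\,\big|\,\cE\big]\le0\qquad M\text{-a.e.}
\end{equation}
\end{teo}

\begin{proof}
If $\hu$ is optimal, the sums in \eqref{limit} are nonpositive. Applying \eqref{limit} to $v_E$ for each $E\in\cE$ and using \eqref{GammaE}, we obtain \eqref{GMP}. It remains to prove \eqref{limit}.

\emph{Step 1: the first order terms.} The process $\xi_I=X^{v_I}-\hX$ solves
\[
\xi_I=\psi_I+\cV(\hX+\xi_I,v_I)-\cV(\hX,v_I).
\]
Lemma \ref{basic}, applied to the whole family, gives $\|(\xi_I)\|_4\le2\|(\psi_I)\|_4\le C$. Applied to one equation up to a time $t$, it gives $\|\one_{(0,t]}\xi_I\|_2\le2\|\one_{(0,t]}\psi_I\|_2$. Since $\psi_I$ vanishes before $I$, we get $\|\one_I\xi_I\|_2\le2\|\one_I\psi_I\|_2$. So $\zeta_n=\sum_I\one_I\xi_I$ satisfies
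\[
\|\zeta_n\|_2\le2\big\|\cI\big(\one_{D_n}(a,h)\big)\big\|_2\longrightarrow0 .
\]
This remains true in the presence of atoms, because $D_n$ excludes the diagonal.

The controls $v_I$ and $\hu$ differ only on $I$. Hence $\xi_I=\cS(\psi_I+e_I)$, where $e_I$ is the integral of a pair dominated by $2\cdot\one_I|\xi_I|$. Consequently
\begin{equation}\label{close}
\|(\xi_I-\cS\psi_I)\|_2\le2\|\zeta_n\|_2\longrightarrow0 .
\end{equation}
By \eqref{incr},
\[
\sum_I\big[J(v_I)-J(\hu)\big]=\int\big[\cH(\hX+\zeta_n,v)-\cH(\hX+\zeta_n,\hu)\big]dM+\sum_I\int R(\xi_I)\,dM .
\]
By the bound on $\partial_x\cH$, the first integral tends to $\int[\cH(\hX,v)-\cH(\hX,\hu)]dM$. We must show that the last sum tends to the total mass of $\Gamma^v$.

\emph{Step 2: reduction to elementary pairs.} By \eqref{Rlip} and the $\bbL^4$ bounds, the set $\{\Theta'>N\}$ contributes at most $C\|\Theta'\one_{\{\Theta'>N\}}\|_*$ to that sum and to \eqref{Gamma}, uniformly in $n$. This tends to zero as $N\to\infty$. So we may multiply $R$ and $Q$ by $\one_{\{\Theta'\le N\}}$, and we do so for the rest of the proof. Then, for any two families,
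\begin{equation}\label{cont}
\sum_i\int|R(\eta_i)-R(\eta_i')|\,dM\le N\big(\|\eta\|_2+\|\eta'\|_2\big)\|\eta-\eta'\|_2 ,
\end{equation}
and likewise for $Q$. By \eqref{close}, the claim becomes
\begin{equation}\label{claim}
\sum_I\int R(\cS\psi_I)\,dM\longrightarrow\int\Big[\int_0^\infty Q(\cL\chi_q)\,dq+\sum_jR(\cS\psi_j)\Big]dM .
\end{equation}
By \eqref{imp2}, \eqref{cont} and Lemma \ref{resp}(a), both sides are defined for all pairs of finite norm. They are Lipschitz on bounded sets for $\tn{\cdot}$, uniformly in $n$. It therefore suffices to prove \eqref{claim} for an elementary pair.

Let $Z=(Z^i)$ be the semimartingale in \eqref{Z}, and let $\Delta_IZ$ be its increment over $I$. Take $n$ so large that all the $t_i$ are partition points. Then
\[
\psi_I=\sum_i\varphi_i\,\Delta_IZ^i,\qquad\psi_j=\sum_i\varphi_i\,\Delta Z^i_{\varsigma_j},
\]
and $\psi_I$ vanishes up to the right endpoint of $I$. The $\ell^2$-valued inequality \eqref{bdg} bounds $\E[(\sum_I|\Delta_IZ|^2)^2|\F^\Lambda]$ by a constant. Hence we still have $\sup_n\|(\psi_I)\|_4<\infty$.

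\emph{Step 3: the quadratic part.} Each $Z^i$ is constant after $t_i$, so Lemma \ref{resp}(b) gives $\cL\psi_I=\sum_i\Delta_IZ^i\,\cL\varphi_i$. The same applies to $\psi_j$ and $\chi_q$. The sums $\sum_I\Delta_IZ^i\Delta_IZ^l$ converge in probability to
\[
[Z^i,Z^l]_T=\int h_i(s,0)h_l(s,0)\lambda^B_s\one_{\{\Delta A_s=0\}}A(ds)+\sum_j\Delta Z^i_{\varsigma_j}\Delta Z^l_{\varsigma_j}.
\]
Therefore, in $M$-measure,
\[
\sum_IQ(\cL\psi_I)\longrightarrow\int_0^\infty Q(\cL\chi_q)\,dq+\sum_jQ(\cL\psi_j).
\]
The left-hand side is bounded in $L^2(M)$, so the integrals converge too. With $\Psi(\psi)=\int[R(\cS\psi)-Q(\cL\psi)]dM$, claim \eqref{claim} is reduced to
\begin{equation}\label{claim2}
\sum_I\Psi(\psi_I)\longrightarrow\sum_j\Psi(\psi_j).
\end{equation}

\emph{Step 4: small increments.} For $\eps>0$ let $\psi_I'=\psi_I\one_{\{|\Delta_IZ|\le\eps\}}$ and $\psi_I''=\psi_I-\psi_I'$. Lemma \ref{resp}(b), used at the right endpoint of $I$, gives $\Psi(\psi_I)=\Psi(\psi_I')+\Psi(\psi_I'')$. Since $|\psi'_I|\le C\eps$, Lemma \ref{resp}(c) gives
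\[
\|(\cS\psi_I'-\cL\psi_I')\|_2^2\le4\sum_I\|\psi_I'\|_4^4\le C\eps^2 .
\]
Moreover $|\cL\psi_I'|\le\eps\Phi$, where $\Phi=\sum_i|\cL\varphi_i|$. Let $\varpi_\eps(t)$ be the supremum of $|R(t,y)-Q(t,y)|/|y|^2$ over $0<|y|\le\eps\Phi(t)$, with value $0$ if $\Phi(t)=0$. It is bounded by $N$ and tends to zero with $\eps$. Using \eqref{cont},
\[
\sum_I|\Psi(\psi_I')|\le C\eps+\|\varpi_\eps\|_{L^2(M)}\|(\cL\psi_I')\|_4^2 .
\]
This tends to zero as $\eps\downarrow0$, uniformly in $n$.

\emph{Step 5: large increments.} Choose $\eps$ such that almost surely no jump of $Z$ has modulus exactly $\eps$. Only countably many values are excluded. Let $y^n_l$ be the $l$-th increment along $\pi_n$ of modulus greater than $\eps$, and let $y_l$ be the $l$-th such jump of $Z$. They are set to zero if they do not exist. As $Z$ is c\`adl\`ag, almost surely the two sequences have the same finite number of nonzero terms for large $n$, and $y_l^n\to y_l$. Write $\varphi y=\sum_i\varphi_iy^i$. The family $(\varphi y^n_l)_l$ is bounded in $\bbL^4$ and converges almost everywhere to $(\varphi y_l)_l$. Since $wM$ is finite, it converges in $\bbL^2$. By \eqref{cont},
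\[
\sum_l\Psi(\varphi y^n_l)\longrightarrow\sum_l\Psi(\varphi y_l).
\]
The process $\varphi y^n_l$ vanishes up to the right endpoint of the $l$-th large interval, which is a stopping time. Let $G$ be the event that this interval is $I$. Two applications of Lemma \ref{resp}(b) give
\[
\one_G\,\cS(\varphi y_l^n)=\cS(\one_G\psi_I)=\one_G\,\cS\psi_I ,
\]
and the same holds for $\cL$. Summing over $l$ and $I$, we find $\sum_l\Psi(\varphi y_l^n)=\sum_I\Psi(\psi_I'')$. The same argument at the jump times gives
\[
\sum_l\Psi(\varphi y_l)=\sum_j\Psi\big(\psi_j\one_{\{|\Delta Z_{\varsigma_j}|>\eps\}}\big).
\]
By \eqref{cont}, the last sum tends to $\sum_j\Psi(\psi_j)$ as $\eps\downarrow0$. Together with Step 4, this proves \eqref{claim2}.
\end{proof}

\begin{obs}
Suppose that $A$ has no atoms in $(0,T)$. If $\lambda^H=0$, only the quadratic term of \eqref{Gamma} is present. At $s=\tau(q)$, for almost every $q$,
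\[
\rho^v(s)=\E\Big[\int_{(s,T]}Q(t,\cL\chi_q(t))A(dt)\,\Big|\,\cG_{s-}\Big].
\]
For an It\^o equation this is Peng's term, written through the linearized flow. If instead $\kappa$ does not depend on the control, then $\rho^v=0$. In that case, under Assumption \ref{A2} with bounded $\gamma$ and the concavity in Theorem \ref{suff}(b), condition \eqref{max} is both necessary and sufficient, whatever the set $\cU$.
\end{obs}

\begin{obs}[Singular time-changes]
Let $\Lambda^B=\Lambda^H=L$ be continuous and singular, and $A=dt+dL+\delta_T$. The $\bbF$-predictable set $E_0=\{t<T:n(L_t-L_{t-1/n})\to0\}$ has full Lebesgue measure and is $dL$-null. On $E_0$ we have $\rho^v=0$. If $E_0\in\cE$, Theorem \ref{global} thus gives the first order condition \eqref{max} at Lebesgue almost every time, even with controlled noise, and a separate condition at $dL$-almost every time. For sub-diffusions without memory, compare \cite{Sub}. The second condition is indispensable. Take $\cU=\{0,1\}$ and $J(u)=\E[\int_0^Tu\,dt-(\int_0^Tu\,dB)^2]$. The control $\one_{E_0}$ is optimal. The constant control $1$ agrees with it $dt\times dP$-a.e.\ and loses $\E L_T$.
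\end{obs}

\begin{obs}[Discontinuous time-changes]\label{counter}
At the atoms of the clock, $R$ cannot be replaced by $Q$. The following example parallels the one for Poisson noise in \cite{MMT}. Suppose that $A(\{T\})=1$ and that $\Lambda^B$ jumps in $(0,T)$ with positive probability. Let $\varsigma$ be an $\F^\Lambda$-measurable choice of such a jump time, infinite if there is none. Take $\cU=\{0,1\}$, $X_0=0$, $b=0$ and
\[
\kappa=v\,(\Delta\Lambda^B_\varsigma)^{-1/2}\one_{\{s=\varsigma,\,z=0\}},\qquad F=G(x)\one_{\{s=T\}},\qquad G(x)=2(1-\cos x)-\tfrac9{10}x^2 .
\]
Assumption \ref{A2} holds with $k=\one_{\{s=\varsigma\}}/\Delta A_\varsigma$, because $\cK1\le1$ and $\cK^2=0$. On $\{\varsigma<T\}$ the normalized jump of $B$ is standard normal given $\cG_{\varsigma-}$. Hence
\[
J(u)=P(\varsigma<T,\ u(\varsigma)=1)\Big(2(1-e^{-1/2})-\tfrac9{10}\Big)\le0 .
\]
So $\hu=0$ is optimal, and $Y=0$. With $Q$ in place of $R$ and $v=1$, the right-hand side of \eqref{limit} would be $\frac12G''(0)P(\varsigma<T)>0$.
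\end{obs}

\section{Optimal harvesting with a general continuous time-change}

We return to \eqref{fish}. Let $\Lambda^B$ be continuous, with $\E e^{c\Lambda^B_T}<\infty$ for all $c$. This includes the inverse of every strictly increasing subordinator. Let $X_0,K>0$ be constants, $\cU=[0,\bar u]$, and $\sigma$ bounded and predictable. The growth rate $r(t,s)$ and the price $p(t)$ are bounded and clock-measurable. We assume that $p$ is continuous and that $r$ is $C^1$ with $\partial_tr\ge0$. The reward is
\[
J(u)=\E\int_0^Tp(t)u(t)X^u(t)\,dt .
\]
The choice in \cite{DG} is $p(t)=e^{-\delta(T-t)}$. By Picard iteration, the equation
\begin{equation}\label{y}
y(s)=\int_s^Tr(t,s)y(t)\,dt+\bar u\Big(p(s)-K\int_s^Ty(t)\,dt\Big)^+
\end{equation}
has a unique continuous solution, which is bounded and clock-measurable.

\begin{prop}
Under the assumptions of this section, the control
\[
\hu(s)=\bar u\,\one_{\{p(s)>K\int_s^Ty(t)dt\}}
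\]
is optimal among $\bbG$-predictable controls, and $J(\hu)=X_0\,\E\int_0^Ty(t)\,dt$. If $r$ and $p$ are deterministic, it is optimal for every information $\sigma$-field $\cE$.
\end{prop}

\begin{proof}
Take $A=dt+d\Lambda^B$, $b=(r(t,s)-Kv)x\lambda^0_s$, $\kappa=\sigma(s)x\one_{\{z=0\}}$ and $F=p(s)vx\lambda_s^0$. By Proposition \ref{clocks}(a), Assumption \ref{A1} holds with $\ell=\lambda^0_s/T$, a constant $k$, and $\gamma=1$. Each state has a continuous version, which satisfies
\[
dX(t)=X(t)\big[(r(t,t)-Ku(t))\,dt+\sigma(t)\,dB_t\big]+\Big(\int_0^t\partial_tr(t,s)X(s)\,ds\Big)dt .
\]
Up to the first zero of $X$ the last drift is nonnegative. By variation of constants, $X$ then dominates $X_0$ times a positive stochastic exponential. So there is no zero, and all states take values in $O=(0,\infty)$.

The process $Y=y\lambda^0$ is clock-measurable. It is therefore orthogonal to the stochastic integrals, and $\cD Y=0$. Its Hamiltonian is the predictable field
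\[
\cH(s,x,v)=\lambda^0_s\,x\Big[v\Big(p(s)-K\int_s^Ty(t)\,dt\Big)+\int_s^Tr(t,s)y(t)\,dt\Big].
\]
By \eqref{y}, $\partial_x\cH(s,x,\hu(s))=Y(s)$, so $Y$ solves \eqref{adj}. For $x>0$ the maximum over $v$ is attained at $\hu(s)$ and equals $xY(s)$, which is linear in $x$. Theorem \ref{suff}(a), with $\cE=\cP$, shows that $\hu$ is optimal. Identity \eqref{lagr} gives $J(\hu)=\langle Y,X_0\rangle$. For deterministic data $\hu$ is deterministic, hence admissible for every $\cE$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AO} N. Agram and B. \O ksendal. Malliavin calculus and optimal control of stochastic Volterra equations. \emph{J. Optim. Theory Appl.} 167 (2015), 1070--1094.
\bibitem{DN} G. Di Nunno. Stochastic integral representations, stochastic derivatives and minimal variance hedging. \emph{Stoch. Stoch. Rep.} 73 (2002), 181--198.
\bibitem{DE} G. Di Nunno and I. B. Eide. Minimal-variance hedging in large financial markets: random fields approach. \emph{Stoch. Anal. Appl.} 28 (2010), 54--85.
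\bibitem{DG} G. Di Nunno and M. Giordano. Stochastic Volterra equations with time-changed L\'evy noise and maximum principles. arXiv:2011.07341.
\bibitem{DS} G. Di Nunno and S. Sjursen. BSDEs driven by time-changed L\'evy noises and optimal control. \emph{Stochastic Process. Appl.} 124 (2014), 1679--1709.
\bibitem{Ham} Y. Hamaguchi. Global maximum principle for optimal control of stochastic Volterra equations with singular kernels: an infinite dimensional approach. arXiv:2503.07514.
\bibitem{Jac} J. Jacod. Asymptotic properties of realized power variations and related functionals of semimartingales. \emph{Stochastic Process. Appl.} 118 (2008), 517--559.
\bibitem{MMT} X. Ma, Q. Meng and S. Tang. New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach. arXiv:2612.33013.
\bibitem{MY} L. Mou and J. Yong. A variational formula for stochastic controls and some applications. \emph{Pure Appl. Math. Q.} 3 (2007), 539--567.
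\bibitem{NN} E. Nane and Y. Ni. Time-changed stochastic control problem and its maximum principle theory. arXiv:1905.11921.
\bibitem{Peng} S. Peng. A general stochastic maximum principle for optimal control problems. \emph{SIAM J. Control Optim.} 28 (1990), 966--979.
\bibitem{SS} A. Seierstad and K. Syds\ae ter. Sufficient conditions in optimal control theory. \emph{Internat. Econom. Rev.} 18 (1977), 367--391.
\bibitem{Sj} S. Sjursen. Maximum principles for non-Markovian semi-martingales with jumps and more. arXiv:1412.2403.
\bibitem{Sub} \emph{Stochastic maximum principle for multi-dimensional sub-diffusions with general subordinators.} Preprint, arXiv:2612.45299.
\bibitem{Wang} T. Wang. General maximum principles for optimal control problems of stochastic Volterra integral equations. arXiv:1802.01079.
\bibitem{WY} T. Wang and J. Yong. Spike variations for stochastic Volterra integral equations. arXiv:2205.13486.
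\bibitem{Yong} J. Yong. Well-posedness and regularity of backward stochastic Volterra integral equations. \emph{Probab. Theory Related Fields} 142 (2008), 21--77.
\bibitem{ZC} S. Zhang and Z.-Q. Chen. Stochastic maximum principle for sub-diffusions and its applications. arXiv:2305.03676.
\end{thebibliography}

\end{document}
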